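# Dimensionality Reduction as Convex Minimization of Relevant Information Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear dimensionality reduction of an arbitrary signal in Gaussian noise. We introduce a convex program whose value bounds from below the relevant information loss of every linear system with $M$ outputs. For any $\delta>0$, its solution yields a system with about $(2+\delta)M$ outputs whose loss exceeds this bound by an amount exponentially small in $M$. The constants depend neither on the signal law, nor on its dimension, nor on the noise level. The factor two is exact for this program. For signals without preferred directions, a uniformly random projection matches the best linear system once it has more than $1.5422\ldots$ times as many outputs. This constant is exact as well.

## I. Introduction

A system with fewer outputs than inputs discards information, and its designer can only choose which part. Geiger and Kubin [1], building on Plumbley [2], judge this choice by the information lost about a relevant signal. For white Gaussian noise, their results show that principal component analysis (PCA) minimizes a Gaussian upper bound on this loss. They also show that the loss vanishes if the signal lies in a subspace of sufficiently small dimension.

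This leaves the design question open: for a given signal law, how many outputs are needed to keep the loss below a given level, and which system should produce them? PCA is not the answer in general. It can lose almost all of the relevant information when a single well-chosen output loses almost none.

The question goes back to Linsker's infomax principle [3]. For Gaussian signals it is an eigenvalue problem [4]. For other signals it is not convex, and its stationarity conditions are studied in [5]. Chang, Weiss and Freeman [6] observed that neither PCA nor random projections are always best. From an approximate entropy calculation they proposed bandwise random projections, the closest precursor of our construction. Baptista, Marzouk and Zahm [7] minimize an upper bound on the loss under a logarithmic Sobolev assumption. For iid signals, Wu and Verdú [8] compare optimal and random measurements in weak noise, and the asymptotic mutual information of Gaussian measurements is known [9], [10]. Relaxation followed by rounding is also familiar from experimental design with matrix criteria [11]. None of these works compares a constructed system with the best linear one for a general signal law.

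We give such a comparison, assuming only finite signal power. Its error is exponentially small in total, and not merely small per output, so it also covers the regime of vanishing loss considered in [1]. We define the convex program in Section II and derive its properties in Section III. Section IV contains the main theorems. The examples in Section V show, among other things, that both constants are exact.

## II. A Definition of Relaxed Information Loss

Let $X=S+N$ in $\mathbb R^n$. The signal $S$ has law $\mu$ with $\mathrm E|S|^2<\infty$, and $N$ is standard Gaussian and independent of $S$. Any nonsingular noise covariance reduces to this case by whitening. Information is measured in nats.

The relevant information loss [1] of a system with output $Y$ is
$$L_S(X\to Y)=I(S;X)-I(S;Y).$$
We write $L_{\rm lin}(M)$ for its minimum over linear maps to $\mathbb R^M$.

For a matrix $B\succeq0$, let $Y_B=B^{1/2}S+Z$ with $Z$ an independent standard Gaussian vector, and put $\mathcal I(B)=I(S;Y_B)$. A linear system preserves the information $\mathcal I(\Pi)$, where $\Pi$ is the orthogonal projector onto its row space. The projectors of rank at most $M$ lie in the convex set
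$$\mathcal F_M=\{P:\ 0\preceq P\preceq I,\ \operatorname{tr}P\le M\}.$$

Maximizing $\mathcal I$ over $\mathcal F_M$ is too optimistic, because a matrix of full rank offers $n$ degrees of freedom at high signal-to-noise ratio (SNR). We therefore let an adversary attenuate the signal, at the price that attenuation has in $M$ dimensions.

**Definition 1 (Relaxed Information Loss).** An *attenuation* is a discrete random variable $T\in(0,1]$ that may depend on $S$, with $(S,T)$ independent of $Z$. For $P\in\mathcal F_M$ let
$$\Phi_M(P)=\inf_T\Big\{I(S;T,Y_{TP})+\frac M2\,\mathrm E\ln\frac1T\Big\}. \tag{1}$$
The *relaxed loss* is $\tilde L_M(P)=I(S;X)-\Phi_M(P)$, and
$$L_{\rm cvx}(M)=\min_{P\in\mathcal F_M}\tilde L_M(P).$$

The dependence of $T$ on $S$ accounts for mixtures whose components need different numbers of outputs.

## III. Properties of Relaxed Information Loss

The function $\mathcal I$ is nondecreasing and concave, with gradient $\frac12\Sigma(B)$, where $\Sigma(B)=\mathrm E\operatorname{Cov}(S|Y_B)$ [12]. Hence
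$$\mathcal I(B')\le\mathcal I(B)+\tfrac12\operatorname{tr}\big((B'-B)\Sigma(B)\big). \tag{2}$$
By truncation, (2) needs only a finite second moment.

**Proposition 1 (Elementary Properties).**

1. $\tilde L_M$ is convex, continuous and nonincreasing in $P$. The minimization in (1) is convex in the conditional law of $T$ given $S$.
2. $\Phi_M(P)=\mathcal I(P)$ if $\operatorname{rank}P\le M$.
3. $L_{\rm cvx}(M)\le L_{\rm lin}(M)$, and $L_{\rm cvx}$ is nonincreasing.

*Proof.* For fixed $T$ we have $I(S;T,Y_{TP})=I(S;T)+\sum_t\Pr(T=t)\,\mathcal I_t(tP)$, where $\mathcal I_t$ refers to the law of $S$ given $T=t$. This is concave and nondecreasing in $P$, with Lipschitz constant $\frac12\mathrm E|S|^2$ in operator norm. These properties pass to the infimum. Mutual information is convex in the channel, and the channel is linear in the conditional law of $T$.

For $V$ in $\mathbb R^r$ and independent standard Gaussian $Z$, we have $h(V+Z)\le h(V+Z/\sqrt t)$ when $t\le1$. Thus $\mathcal I_t(P)\le\mathcal I_t(tP)+\frac M2\ln\frac1t$ if $\operatorname{rank}P\le M$. The objective in (1) is then at least $I(S;T,Y_P)\ge\mathcal I(P)$, with equality for $T=1$.

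The third property follows from the second, and from the fact that $\Phi_M$ and $\mathcal F_M$ grow with $M$. ∎

Convexity lets the solution inherit the symmetries of the signal, which an optimal projector need not do.

**Proposition 2 (Symmetry).** Let $\mu$ be invariant under a compact group $\mathcal H$ of orthogonal matrices. Then $\tilde L_M$ has a minimizer that commutes with $\mathcal H$. If $\mathcal H$ is finite and transitive on the support of $\mu$, then every $P\in\mathcal F_M$ commuting with $\mathcal H$ satisfies
$$\Phi_M(P)=\min_{0<t\le1}\Big\{\mathcal I(tP)+\frac M2\ln\frac1t\Big\}. \tag{3}$$

*Proof.* For the first claim, average a minimizer over $\mathcal H$. For the second, average the conditional law of $T$ over $\mathcal H$. This does not increase the objective, and it makes $T$ independent of $S$. ∎

## IV. Optimality of Filtered Random Projections in Terms of Relevant Information Loss

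We now turn a matrix $P$ into a system. Directions of weight close to one are kept, as in PCA. The others are filtered and then mixed at random.

**Definition 2 (Filtered Random Projection).** Let $P\in\mathcal F_M$ and $0<\gamma\le1/10$. Let $\Pi_0$ project onto the eigenvectors of $P$ with eigenvalues above $1-\gamma$, and put
$$Q=P(I-\Pi_0),\qquad\Gamma=Q(I-Q)^{-1}.$$
The *filtered random projection* with $m$ outputs is
$$Y=(\Pi_0X,\ G\,\Gamma^{1/2}X),$$
where $G$ has $m-\operatorname{rank}\Pi_0$ rows and iid standard Gaussian entries. The matrix $G$ is drawn once and then held fixed.

**Theorem 1 (Twice the Dimension Suffices).** For every $\gamma\in(0,1/10]$ there are $c>0$ and $M_0$, depending only on $\gamma$, with the following property. For all $n$, $\mu$, $M\ge M_0$ and $P\in\mathcal F_M$, the filtered random projection with $m=\lceil(2+5\gamma)M\rceil$ outputs satisfies
$$L_S(X\to Y)\le\tilde L_M(P)+e^{-cM} \tag{4}$$
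with probability at least $1-e^{-cM}$ over $G$.

*Proof.* See Appendix. ∎

**Corollary 1.** For every $\delta>0$ there is $C_\delta$ such that, for all $n$, $\mu$, $M$ and $\varepsilon\in(0,1]$,
$$L_{\rm lin}(m)-\varepsilon\ \le\ L_{\rm cvx}(M)\ \le\ L_{\rm lin}(M)$$
whenever $m\ge(2+\delta)M+C_\delta\ln(2/\varepsilon)$.

*Proof.* Apply Theorem 1 to a minimizer for the budget $\max\{M,M_0,\lceil c^{-1}\ln(1/\varepsilon)\rceil\}$, and use Proposition 1. ∎

The subspace condition of [1] is one way to have $L_{\rm cvx}(M)=0$. By Corollary 1, a small value of $L_{\rm cvx}(M)$ is both necessary and sufficient for nearly lossless linear reduction, up to the stated increase in dimension.

We say that $\mu$ has *no preferred direction* if it is invariant under a compact orthogonal group with no invariant subspace other than $\{0\}$ and $\mathbb R^n$. Examples are signals with iid symmetric coordinates, sparse signals with uniform support and iid symmetric amplitudes, and low-rank matrices whose law is invariant under left and right orthogonal transformations. Let
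$$F(x)=x\ln x-(x-1)\ln(x-1),$$
and let $\beta=1.5422\ldots$ solve $F(\beta)=1$.

**Theorem 2 (Signals Without Preferred Direction).** For every $\gamma\in(0,1/10]$ there are $c>0$ and $M_0$, depending only on $\gamma$, with the following property. Let $\mu$ have no preferred direction, let $M\ge M_0$, and let $\Pi$ be a uniformly random projector of rank $m=\lceil(\beta+5\gamma)M\rceil\le n$. With probability at least $1-e^{-cM}$,
$$L_S(X\to\Pi X)\le L_{\rm lin}(M)+e^{-cM}.$$

*Proof.* See Appendix. ∎

For these signals and large $M$, about 55% more outputs therefore replace all knowledge of the signal law in the design, at every SNR.

**Theorem 3 (Both Constants Are Exact).**

1. For every $\alpha\in(1,2)$ there is $c>0$ such that, for all large $M$, some signal has $L_{\rm cvx}(M)=o(1)$ and $L_{\rm lin}(\lfloor\alpha M\rfloor)\ge cM$.
2. For every $\alpha\in(1,\beta)$ there is $c>0$ such that, for all large $M$, there is a signal without preferred direction for which a uniformly random projector of rank $\lfloor\alpha M\rfloor$ has expected loss at least $L_{\rm lin}(M)+cM$.

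*Proof.* See Sections V-C and V-D. ∎

## V. Examples

### A. Stationary signals

If $\mu$ is invariant under cyclic shifts, Proposition 2 gives a circulant minimizer $P$. Then $\Pi_0$ is an ideal multiband filter and $\Gamma^{1/2}$ is a shift-invariant filter. Keeping some bands and randomly mixing a filtered version of the rest is thus optimal in the sense of Corollary 1, however non-Gaussian the signal is. This justifies designs of the kind proposed in [6].

### B. Binary sources

Let $S_i=\pm\sigma_i$ with independent uniform signs. Let $J(x)$ be the mutual information of such a source in Gaussian noise at SNR $x$. Proposition 2, applied to the sign changes, gives
$$L_{\rm cvx}(M)=\sum_iJ(\sigma_i^2)-\max_{p}\ \min_{0<t\le1}\Big\{\sum_iJ(tp_i\sigma_i^2)+\frac M2\ln\frac1t\Big\},$$
where $p\in[0,1]^n$ and $\sum_ip_i\le M$.

Now take distinct $\sigma_i>0$ and scale them to infinity. PCA with $m$ outputs loses $(n-m)\ln2$ in the limit. A single generic linear combination separates all $2^n$ signal points, so its loss tends to zero.

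### C. A signal that needs the factor two

Write $\alpha=2-3\epsilon$. Put $\sigma=8he^{2h+2}/\epsilon$, and fix $h$ so large that $\frac{1-\epsilon}2\ln(1+\sigma)\le h-1$. Let $M_1=\lfloor(1-\epsilon)M\rfloor$ and $q=\lceil e^{hM}\rceil$. Let $S=(S_1,S_2)$ have independent parts, with $S_1$ uniform on $\{\pm1\}^{M_1}$ and $S_2$ uniform on the $q$ coordinate vectors of $\mathbb R^q$ scaled by $\sqrt{\sigma q}$.

Apply (3) to $P=I_{M_1}\oplus(\epsilon M/q)I_q$. For $t<e^{-2h-2}$, the penalty alone exceeds $H(S)$. For larger $t$, the second part of $Y_{tP}$ is an orthogonal code of energy at least $8hM$. Its error probability is at most $qe^{-2hM}$, so by Fano's inequality it conveys $\ln q-o(1)$ nats. The penalty covers the attenuation of the first part, as in Proposition 1. Hence $L_{\rm cvx}(M)=o(1)$.

Now let $\Pi$ have rank $m=\lfloor\alpha M\rfloor$. Let $E_1$ project onto the first block, and put $\Delta=\operatorname{tr}((I-\Pi)E_1)$. We have $\Sigma(I)\succeq c_0E_1$ for a numerical constant $c_0>0$, so by (2) the loss is at least $c_0\Delta/2$.

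The loss is also at least $I(S_2;X|S_1)-I(S_2;\Pi X|S_1)$. The matrix $\Pi(I-E_1)\Pi$ has $m-M_1$ eigenvalues equal to one, and its remaining eigenvalues sum to $\Delta$. The Gaussian upper bound on $I(S_2;\Pi X|S_1)$ therefore shows that the loss is at least
$$hM-o(1)-\tfrac12(m-M_1)\ln(1+\sigma)-\tfrac12\sigma\Delta\ \ge\ M-o(1)-\tfrac12\sigma\Delta.$$
One of the two lower bounds is at least $cM$. ∎

### D. A signal that needs the factor $\beta$

Split $\mathbb R^n$, $n=qM$, into $q$ blocks of length $M$. Let $S$ be $\mathcal N(0,\sigma I_M)$ in a uniformly chosen block and zero elsewhere. Block permutations and orthogonal maps within blocks show that $S$ has no preferred direction. Summing the blocks uses $M$ outputs and preserves $\frac M2\ln(1+\sigma/q)$ nats.

Let $\Pi$ be uniformly random of rank $m=\lfloor\alpha M\rfloor$, with first diagonal block $\Pi_{11}$. Its principal minors of order $l$ have mean $\binom ml/\binom nl$. Therefore
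$$\mathrm E\det(I+\sigma\Pi_{11})\le\frac{\binom mM}{\binom nM}\Big(\sigma+\frac n{m-M}\Big)^M.$$
Revealing the active block gives $\mathrm E\,\mathcal I(\Pi)\le\ln q+\frac12\ln\mathrm E\det(I+\sigma\Pi_{11})$. By Stirling's formula,
$$\limsup_{M\to\infty}\Big[\frac2M\mathrm E\,\mathcal I(\Pi)-\ln\Big(1+\frac\sigma q\Big)\Big]\le F(\alpha)-F(q)+\ln q+\ln\frac{\sigma+q/(\alpha-1)}{\sigma+q}.$$
We have $F(\alpha)<1$ and $F(q)-\ln q\to1$. The right side is thus negative if first $q$ and then $\sigma$ is chosen large. ∎

## VI. Conclusion

Up to a factor two in the number of outputs, minimizing the relevant information loss of a linear system in Gaussian noise is a convex problem for every signal law. The resulting system combines a retained subspace with a filtered random projection.

Theorem 3 concerns this relaxation and is not a statement of computational hardness. The cost of evaluating (1) depends on how the signal law is given, and we have not analyzed it. Whether a tighter tractable relaxation exists, and what happens in non-Gaussian noise, remain open.

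## Appendix

The proof has two stages. Sections B and C give a bound whose error is a small multiple of $M$, with exponential tails. Section D removes this error: for each signal value, either the random system wins by a linear margin, or (2) compares the two channels almost exactly.

### A. Conventions and Gaussian inequalities

The small parameter $\eta$, with $1/\eta$ an integer, will be chosen depending only on $\gamma$. The budget $M$ is large in terms of $\eta$. The letter $C$ denotes universal constants, and $K$ denotes constants depending only on $\eta$.

We write $\imath(V;W)=\ln\frac{p(W|V)}{p(W)}$ for the information density at the realized values. We also put
$$D_B(x)=D\big(P_{Y_B|S=x}\,\|\,P_{Y_B}\big).$$
This is nondecreasing in $B$ by data processing, and $\mathrm ED_B(S)=\mathcal I(B)$.

Following [13], we write $V\trianglelefteq W$ if $\mathrm Ee^{(V-W)/K}\le1$ for some such $K$. These relations can be added, by Hölder's inequality. For example,
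$$(1-C\eta)b\trianglelefteq\chi_b^2\trianglelefteq(1+C\eta)b.$$

Let $\mathcal T=\{e^{\eta^2l}:l\in\mathbb Z\}$. Suppose that $V_t\trianglelefteq0$ for all $t\in\mathcal T$, with a common $K$. Then
$$V_t\le\Xi+K|\ln t|\quad\text{for all }t\in\mathcal T,\qquad\text{where }0\le\Xi\trianglelefteq K'. \tag{5}$$
Indeed, $\Xi=\sup_t(V_t-K|\ln t|)_+$ satisfies $\mathrm Ee^{\Xi/K}\le1+\sum_te^{-|\ln t|}$, so $K'$ depends only on $\eta$. The same union bound applies to pairs of grid points, and to any number of families that depends only on $\eta$.

We use four published inequalities. Here $Z$ is a standard Gaussian vector and $G$ is a standard Gaussian matrix with $k$ rows.

* **(G1)** Borell [14]: for $f>0$, $(\mathrm Ef(Z)^\eta)^{1/\eta}\le\exp\mathrm E\ln\bar f(Z)$, where $\bar f(z)=\mathrm Ef(\sqrt{1-\eta}\,z+\sqrt\eta\,Z)$.
* **(G2)** Maurey and Pisier [15]: for smooth integrable $f$, $\mathrm Ee^{f(Z)-\mathrm Ef(Z)}\le\mathrm Ee^{\pi^2|\nabla f(Z)|^2/8}$.
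* **(G3)** Gordon [16]: if a closed set $\mathcal E$ of unit vectors has width $\omega=\mathrm E\sup_{u\in\mathcal E}\langle Z,u\rangle\le\sqrt{k-1}$, then $\ker G$ meets $\mathcal E$ with probability at most $\exp(-\frac12(\sqrt{k-1}-\omega)^2)$.
* **(G4)** Chevet and Gordon [17], with Gaussian concentration: $\|G\Gamma^{1/2}\|\le\sqrt{\operatorname{tr}\Gamma}+(\sqrt k+y)\sqrt{\|\Gamma\|}$ with probability at least $1-e^{-y^2/2}$.

Fix $S$ and apply (G1) to
$$f(z)=\int\exp\big(\langle z,B^{1/2}(x-S)\rangle-\tfrac12|B^{1/2}(x-S)|^2\big)\,\mu(dx).$$
Then $\bar f$ is the same function with $(1-\eta)B$ in place of $B$. Hence
$$\mathrm E\big[e^{-\eta\,\imath(S;Y_B)}\,\big|\,S\big]\le e^{-\eta D_{(1-\eta)B}(S)}. \tag{6}$$

### B. The density of a random projection

For $j\ge1$ put
$$\psi_j(t)=\frac j2\ln\frac{2\pi j}t-\eta j|\ln t|.$$

**Lemma 1.** Let $\eta$ be below a universal constant, and let $k$ be large in terms of $\eta$. Let $U\in\mathbb R^d$, $d\ge2k$, have a bounded density and a finite second moment. Let $G$ be an independent standard Gaussian $k\times d$ matrix, and let $R_t=tU+W_t$ with an independent Brownian motion $W$. Then
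$$\inf_{t\in\mathcal T}\big[\imath(U;R_t)+\psi_k(t)\big]\ \trianglelefteq\ -\ln p(GU|G)+C\eta k.$$

This is a one-sided, distribution-free relative of the replica formula in [9], [10]. As in interpolation proofs, we exchange rows of $G$ for observation time. The use of optimality at a minimizer is in the spirit of [18]. Step 1 uses Maurey's averaging argument [19], and Step 2 tilts the energy integral from the projection theorems of geometric measure theory [20].

*Proof.* Let $G_a$ consist of the first $a$ rows of $G$. Let $\nu_{a,t}$ be the law of $U$ given $\mathcal O_{a,t}=(G_a,G_aU,(R_s)_{s\le t})$. Put
$$f(a,t)=\imath(U;R_t)-\ln p(G_aU|G_a,R_t),$$
$$V_j=\inf_{t\in\mathcal T}\big[f(k-j,t)+\psi_j(t)\big].$$
We must show that $V_k\trianglelefteq f(k,0)+C\eta k$.

The infimum is attained almost surely. Indeed, $f(a,t)\ge f(a,0)-|W_t|^2/(2t)$, and the bounded density gives $f(a,t)\ge\frac{d-a}2\ln t-|W_t|^2/(2t)-O(1)$. By the law of the iterated logarithm, the bracket tends to infinity at both ends of $\mathcal T$.

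In the integrals below, $w=U-x$, where $x$ is the integration variable. For a probability measure $\nu'$ and an integer $\ell\ge1$, put
$$r_\ell(\nu')=\Big|\int w\,d\nu'\Big|^2+\frac1\ell\int|w|^2\,d\nu'.$$
All selections are taken to be measurable.

*Step 1: additional observation time.* Let the probability measure $\nu$ be determined by $\mathcal O_{a,t}$, and let $\nu'$ be determined by $(U,\nu)$. For fixed $t'>t\ge0$ we claim
$$f(a,t')-f(a,t)\ \trianglelefteq\ \ell D(\nu'\|\nu)+\tfrac{1+\eta}2(t'-t)\,r_\ell(\nu'). \tag{7}$$

With $\Delta=R_{t'}-R_t$, the left side equals $\ln[p(\Delta|U)/p(\Delta|\mathcal O_{a,t})]$. Define
$$q(\Delta)=\int p(\Delta|U=\bar x)\,d\nu^{\otimes\ell},$$
where $\bar x$ is the average of the $\ell$ variables. The ratio $q(\Delta)/p(\Delta|\mathcal O_{a,t})$ has mean one, so it suffices to bound $\ln[p(\Delta|U)/q(\Delta)]$. Changing measure to $\nu'^{\otimes\ell}$ and using Jensen's inequality bounds it by
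$$\ell D(\nu'\|\nu)+\tfrac12(t'-t)\,r_\ell(\nu')+\Big\langle W_{t'}-W_t,\int w\,d\nu'\Big\rangle.$$
The last term is $\trianglelefteq\frac\eta2(t'-t)|\int w\,d\nu'|^2$. This proves (7).

*Step 2: additional rows.* Let $\nu=\nu_{a,t}$, and let $H$ consist of the next $b$ rows. Let $p_H$ be the density of the image of $\nu$ under $H$, so that $f(a+b,t)-f(a,t)=-\ln p_H(HU)$. For $0\le\rho<1$ and a unit vector $v$ determined by $(U,\nu)$,
$$\mathrm E_H\Big[p_H(HU)\,e^{\rho|Hv|^2/2}\Big]\le\int\Big(2\pi\big[(1-\rho)|w|^2+\rho\langle w,v\rangle^2\big]\Big)^{-b/2}d\nu. \tag{8}$$
To see this, convolve $p_H$ with a Gaussian kernel. The exponential factor turns the law of each row into $(1-\rho)^{-1/2}$ times $\mathcal N(0,I+\frac\rho{1-\rho}vv^T)$, and Gaussian integration gives (8) for the smoothed density. Then let the kernel width tend to zero and use Fatou's lemma. The point $HU$ is almost surely a Lebesgue point of $p_H$.

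From now on let $b=\lfloor\eta^7k\rfloor$ and, unless stated otherwise, $\ell=\eta^{-2}$. Define
$$r_*=\inf_{\nu'}\ r_\ell(\nu')\exp\big(2\eta^2D(\nu'\|\nu)/b\big).$$
The measure $\nu$ has a bounded density on an affine space of dimension $d-a$, so $D(\nu'\|\nu)\ge\frac{d-a}2\ln(1/r_\ell(\nu'))-O(1)$. Since $\eta^2(d-a)>b$, it follows that $r_*>0$. We claim
$$\tfrac b2\ln(2\pi e\,r_*)\ \trianglelefteq\ f(a+b,t)-f(a,t)+C\eta b. \tag{9}$$

Fix $(U,\nu)$ and rescale lengths so that $r_*=1$. Conditioning $\nu$ on a ball shows that $\nu(|w|\le\epsilon)\le(2\epsilon^2)^{b/(2\eta^2)}$. Summing over dyadic shells gives
$$\int_{|w|\le1/2}|w|^{-b}\,d\nu\le\sum_{l\ge1}2^{(l+1)b-(l-1/2)b/\eta^2}\le\eta^{b/2}. \tag{10}$$

Next consider the probability measures $\nu'\le(4/\eta)^{b/2}\nu$ supported on $\{|w|^2\le1/\eta\}$. They form a convex set, and each of them satisfies
$$\Big|\int w\,d\nu'\Big|^2\ge e^{-\eta^2\ln(4/\eta)}-\eta\ge1-2\eta.$$
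By separation, there is a unit vector $v$ with $\int\langle w,v\rangle\,d\nu'\ge\sqrt{1-2\eta}$ for all of them. If the set is empty, any $v$ will do. Consequently
$$\nu\big(|w|^2\le1/\eta,\ \langle w,v\rangle<\sqrt{1-2\eta}\,\big)<(\eta/4)^{b/2}, \tag{11}$$
since otherwise conditioning on this event would contradict the choice of $v$.

Take $\rho=1-\eta$ in (8), and set aside the factor $(2\pi)^{-b/2}$. Outside the event in (11), the square bracket on the right is at least $1-2\eta$. Inside it, the region $|w|>1/2$ contributes at most one by (11), and the region $|w|\le1/2$ contributes at most one by (10). In the original units, the right side of (8) is thus at most $3\,(2\pi(1-2\eta)r_*)^{-b/2}$. Together with $(1-C\eta)b\trianglelefteq|Hv|^2$, this proves (9).

*Step 3: a common error term.* Choose $j_0\in[\eta k,2\eta k]$ such that $b$ divides $k-j_0$. We use the following instances of the above bounds.

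* With $a=k-j_0$ and $\nu=\nu_{a,0}$: the bound (8) for $j_0$ rows and $\rho=0$.
* With the same $a$ and $\nu$: the bound (7) from time $0$ to each $t\in\mathcal T$, for $\ell=1$ and $\nu'=\nu(\,\cdot\,|A_t)$, where $A_t=\{|w|^2\le j_0/t\}$.
* For each multiple $a<k-j_0$ of $b$ and all $t<t'$ in $\mathcal T$: the bound (9), and the bound (7) with $a+b$ rows. In the latter, $\nu=\nu_{a,t}$, and $\nu'$ attains $r_*$ within a factor $1+\eta$.

By (5), all of these hold simultaneously as ordinary inequalities. Their error is a single variable $\Xi$, plus $K|\ln t|$ for each grid point $t$ involved.

*Step 4: the start of the induction.* Let $a=k-j_0$ and $\nu=\nu_{a,0}$. Insert (7) into $V_{j_0}\le f(a,t)+\psi_{j_0}(t)$. Since $\eta j_0\ge K+1$, we obtain
$$\nu(A_t)\,(2\pi j_0/t)^{-j_0/2}\le e^{-|\ln t|}\exp\big(f(a,0)-V_{j_0}+2j_0+\Xi\big).$$
Every $w\ne0$ lies in some $A_t$ with $|w|^2\ge j_0/(et)$. Summing over $t$ therefore gives
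$$\int(2\pi|w|^2)^{-j_0/2}\,d\nu\le\exp\big(f(a,0)-V_{j_0}+3j_0+\Xi\big).$$
By (8) with $\rho=0$,
$$V_{j_0}\le f(k,0)+3j_0+2\Xi. \tag{12}$$

*Step 5: the induction.* Let $j\in\{j_0,j_0+b,\dots,k-b\}$ and $a=k-j-b$, and let $t$ attain $V_j$. For the measure $\nu'$ chosen at $(a,t)$, write
$$r=r_\ell(\nu'),\qquad D=D(\nu'\|\nu_{a,t}),\qquad y=\frac j{tr},\qquad\Omega=\Xi+2K|\ln t|.$$

Suppose that $y>1$, and let $t'$ be the first grid point at or above $t(1+\eta y)$. Then $(t'-t)r\le\eta j(1+3\eta)$. Minimality of $t$ gives
$$f(a+b,t')-f(a+b,t)\ge\big(\tfrac12-\eta\big)j\ln(t'/t).$$
Combining this with (7) and $K\le\eta j$ yields
$$\big(\tfrac12-2\eta\big)j\ln(1+\eta y)\le\eta^{-2}D+\tfrac12\eta j(1+5\eta)+\Omega.$$
Convexity in $\ln y$ gives $\ln(1+\eta y)\ge\frac\eta{1+\eta}(1+\ln y)$. Since $b\le\eta^6j$, we conclude that
$$\ln y\le C\eta+\frac{4D}{\eta^3j}+\frac{4\Omega}{\eta j}\le C\eta+\frac{2\eta^2D}b+\frac{2\Omega}b.$$
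This also holds when $y\le1$. Hence $\ln(j/t)\le\ln r_*+C\eta+2\Omega/b$, and (9) gives
$$f(a+b,t)-f(a,t)\ge\frac b2\ln\frac{2\pi ej}t-C\eta b-2\Omega.$$
On the other hand,
$$\psi_{j+b}(t)-\psi_j(t)\le\frac b2\ln\frac{2\pi ej}t+\frac{b^2}{2j}-\eta b|\ln t|.$$
As $\eta b\ge4K$, these two inequalities imply $V_{j+b}\le V_j+C\eta b+2\Xi$.

There are at most $2\eta^{-7}$ such steps. With (12), we get $V_k\le f(k,0)+C\eta k+K\Xi$, and $K\Xi\trianglelefteq\eta k$ for large $k$. ∎

### C. A coarse form of Theorems 1 and 2

In the setting of Theorem 2, a symmetric matrix commuting with the group is a multiple of $I$, because its eigenspaces are invariant. By Propositions 1 and 2, $P=(M/n)I$ is a minimizer. For this $P$ we have $\Pi_0=0$, and Definition 2 gives a uniformly random projection. It therefore suffices to prove (4) in both settings.

Set aside the last $k'=\lceil\gamma M\rceil$ rows of $G$, and let $G_1$ consist of the other $k$ rows. Since $\operatorname{rank}\Pi_0\le M-\operatorname{tr}Q+2\gamma M$, we have $M\le k\le3M$ and one of the following.

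* **Case (a), Theorem 1:** $k\ge(1+\gamma)M+\operatorname{tr}Q$.
* **Case (b), Theorem 2:** $P=Q=(M/n)I$ and $(\beta+\gamma)M\le k\le n$.

Let $\Pi_1$ project onto the row space of $G_1\Gamma^{1/2}$, and put $\Pi=\Pi_0+\Pi_1$. Let $\Pi^+$ be the projector of the whole system. Write $\imath_\Pi=\imath(S;\Pi X)$, computed for fixed $G$, and likewise $\imath_{\Pi^+}$.

The pointwise counterpart of (1) is
$$\varphi(x)=\min_{l\in\{1,2,\dots\}}\Big[D_{e^{-\eta l}P}(x)+\Big(\frac{\eta M}2+1\Big)l\Big].$$
Rounding $\tau\in(0,1]$ down to some $e^{-\eta l}$ shows that
$$\varphi(x)\le D_{\tau P}(x)+\Big(\frac M2+\frac1\eta\Big)\Big(\eta+\ln\frac1\tau\Big). \tag{13}$$

**Lemma 2.** If $\eta$ is small in terms of $\gamma$, then $\varphi(S)\trianglelefteq\imath_\Pi+\sqrt\eta\,M$.

*Proof.* Append to $X$ a vector $N'$ of $4k$ independent standard Gaussian coordinates. Put $\tilde\Gamma=\Gamma\oplus\eta I_{4k}$ and $U=\tilde\Gamma^{1/2}(X,N')$, regarded as a vector in the range of $\tilde\Gamma$. Extend $G_1$ by independent Gaussian columns to a matrix $\tilde G$.

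The pair $(\Pi_0X,\tilde GU)$ is a degraded version of $\Pi X$. Its information density $\tilde\imath$ therefore satisfies $\mathrm Ee^{\tilde\imath-\imath_\Pi}\le1$. Moreover,
$$\tilde\imath=\imath(S;\Pi_0X)-\ln p(\tilde GU|\tilde G,\Pi_0X)+\ln p(\tilde GU|\tilde G,S). \tag{14}$$

Define
$$\Theta(s)=\tfrac12\ln\det(I+s\tilde\Gamma)-\tfrac k2\ln s,\qquad\Theta_*=\inf_{s>0}\Theta(s).$$
By the Cauchy–Binet formula, $\mathrm E\det(\tilde G\tilde\Gamma\tilde G^T)$ is $k!$ times the coefficient of $s^k$ in $\det(I+s\tilde\Gamma)$. It is thus at most $k!\,e^{2\Theta_*}$. Consequently
$$-\ln p(\tilde GU|\tilde G,S)=\tfrac12\ln\det(2\pi\tilde G\tilde\Gamma\tilde G^T)+\tfrac12\chi_k^2\ \trianglelefteq\ \tfrac k2\ln(2\pi k)+\Theta_*+C\eta k. \tag{15}$$

For the middle term of (14), apply Lemma 1 conditionally on $\Pi_0X$, and use the identity
$$\imath(S;\Pi_0X)+\imath(U;R_t|\Pi_0X)=\imath(S;\Pi_0X,R_t)+\imath(U;R_t|S).$$
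The observation $(\Pi_0X,R_t)$ is equivalent to $Y_{\Pi_0+Q_t}$, where
$$Q_t=t\Gamma(I+t\Gamma)^{-1}=tQ(I-Q+tQ)^{-1}.$$
Hence (6) bounds the first term on the right. The second term is a sum of independent scalar Gaussian information densities. At SNR $x$, each satisfies
$$\mathrm Ee^{-\eta\imath}=(1+x)^{-\eta/2}\Big(1-\frac{\eta^2x}{1+x}\Big)^{-1/2}\le\big(1+(1-\eta)x\big)^{-\eta/2}.$$
Thus $\frac12\ln\det(I+s\tilde\Gamma)\trianglelefteq\imath(U;R_t|S)$ for $s=(1-\eta)t$. Combining these bounds with (5), (14), (15) and $Q_t\succeq Q_s$ gives
$$\inf_{s>0}\Big[D_{(1-\eta)(\Pi_0+Q_s)}(S)+\Theta(s)-\Theta_*-2\eta k|\ln s|\Big]\ \trianglelefteq\ \imath_\Pi+C\eta k.$$

By (13), it remains to find for each $s$ a number $\tau\in(0,1]$ with $\Pi_0+Q_s\succeq\tau P$ and
$$\Theta(s)-\Theta_*\ge\Big(\frac M2+\frac1\eta\Big)\ln\frac1\tau+2\eta k|\ln s|-C\eta k\ln\frac1\eta. \tag{16}$$
Note that
$$2s\Theta'(s)=\operatorname{tr}Q_s+\frac{4k\eta s}{1+\eta s}-k.$$

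For $s\ge1$, take $\tau=1$. We have $2s\Theta'(s)\ge k$ when $s\ge1/\eta$. Hence $\Theta(s)-\Theta_*\ge\frac k2(\ln\eta s)_+$, which gives (16).

For $s<1$ in case (a), take $\tau=s$. On $(0,1]$ we have $Q_s\preceq Q$, so
$$\Theta(s)-\Theta(1)\ge\tfrac12\big((1+\gamma)M-4\eta k\big)\ln\tfrac1s.$$
This gives (16) for small $\eta$.

For $s<1$ in case (b), put $u=1-(1-s)M/n$ and $\tau=s/u$, so that $Q_s=\tau P$. Since $1/u-1=M(1-\tau)/(n-M)$,
$$n\ln u-k\ln s=(n-k)\ln u-k\ln\tau\ge-M(1-\tau)-k\ln\tau.$$
At $s=\beta$, the expression $n\ln u-k\ln s$ is at most $M(\beta-1)-k\ln\beta$. Therefore
$$2\big(\Theta(s)-\Theta(\beta)\big)\ge M(\tau-\beta)+k\ln\frac\beta\tau-C\eta k\ge(1+\gamma)M\ln\frac1\tau-C\eta k.$$
The last step holds because $\tau-\beta+\beta\ln\beta-(\beta-1)\ln\tau$ has its minimum at $\tau=\beta-1$, where it equals $F(\beta)-1=0$. Finally, $u\ge1-1/\beta$ gives $|\ln s|\le\ln\frac1\tau+C$, and (16) follows. ∎

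### D. Proof of Theorems 1 and 2

Call a vector $w$ *contracted* if $w^T\Pi_1w<w^TQw$. We always have $w^T(P-\Pi^+)w\le w^TQw$, and $w^T(P-\Pi^+)w\le0$ unless $w$ is contracted.

**Lemma 3.** A fixed vector is contracted with probability at most $e^{-M/50}$.

*Proof.* Put
$$z=(I-\Pi_1)w,\qquad u=\Gamma^{1/2}z,\qquad y=(I-Q)^{-1/2}z-(I-Q)^{1/2}w.$$
Then $G_1u=0$. Since $(I-Q)^{-1}=I+\Gamma$,
$$|y|^2=|u|^2+w^T\Pi_1w-w^TQw,\qquad u=Q^{1/2}y+\big(Q(I-Q)\big)^{1/2}w.$$
If $w$ is contracted, then $|y|<|u|$. So $u/|u|$ is the sum of a point in the image of the unit ball under $Q^{1/2}$ and a vector of length at most two on a fixed line. The unit vectors of this form have width at most $\sqrt{\operatorname{tr}Q}+2$. In both cases $k\ge\operatorname{tr}Q+M/2$, so $\sqrt k-\sqrt{\operatorname{tr}Q}\ge0.22\sqrt M$. Now apply (G3). ∎

*Step 1: reduction to contracted differences.* Fix $G$, and let
$$\mathcal A=\{x:\ D_{\Pi^+}(x)\le\varphi(x)+\eta M\},\qquad p=\Pr(S\notin\mathcal A).$$
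Choose the attenuation $T=1$ on $\mathcal A$. Off $\mathcal A$, choose $T=e^{-\eta l}$, where $l$ attains $\varphi(S)$. Let $\mathcal I_{\mathcal A}$ refer to the law $\mu(\,\cdot\,|\mathcal A)$, and let $H_2$ be the binary entropy function.

Mutual information is at most the mean divergence from any fixed sub-probability measure. Off $\mathcal A$, we use the measure that gives weight $e^{-l}$ to $T=e^{-\eta l}$, paired with the law of $Y_{e^{-\eta l}P}$. This yields
$$\Phi_M(P)\le H_2(p)+(1-p)\,\mathcal I_{\mathcal A}(P)+\mathrm E[\varphi(S);\,S\notin\mathcal A].$$
The same principle and the definition of $\mathcal A$ give
$$\mathcal I(\Pi^+)=\mathrm ED_{\Pi^+}(S)\ge(1-p)\,\mathcal I_{\mathcal A}(\Pi^+)+\mathrm E[\varphi(S);\,S\notin\mathcal A]+p\eta M.$$

On $\{S\in\mathcal A\}$, draw $S'$ from the posterior of the signal given $\Pi^+X$ and membership in $\mathcal A$. Put $w=S'-S$. The error covariance under $\mu(\,\cdot\,|\mathcal A)$ is half the second moment matrix of $w$. Using (2) and $H_2(p)-p\eta M\le e^{-\eta M}$, we obtain
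$$\Phi_M(P)-\mathcal I(\Pi^+)\le e^{-\eta M}+\tfrac14\,\mathrm E\big[w^TQw;\ S\in\mathcal A,\ w\text{ contracted}\ \big|\ G\big]. \tag{17}$$
The left side equals $L_S(X\to Y)-\tilde L_M(P)$. It remains to show that the last term is exponentially small.

*Step 2: posterior probabilities.* From now on $G$ is random. Let $A$ consist of the last $k'$ rows of $G\Gamma^{1/2}$. Since $\|\Gamma\|\le1/\gamma$ and $\operatorname{tr}\Gamma\le M/\gamma$, (G4) shows that the event
$$\mathcal G=\{\|A\|^2\le9M/\gamma\}$$
has probability at least $1-e^{-M/2}$.

In integrals over $x$, we now write $w=x-S$. For a projector $B$ and a set $\mathcal C$, define
$$\Lambda_B(x)=\exp\big(\langle N,Bw\rangle-\tfrac12|Bw|^2\big),\qquad\mathcal Z(\mathcal C)=\int_{\mathcal C}\Lambda_{\Pi^+}\,d\mu.$$
Then $\imath_{\Pi^+}=-\ln\mathcal Z(\mathbb R^n)$. Its gradient in $N$ is $\mathrm E[\Pi^+N\,|\,\Pi^+X,G]-\Pi^+N$. Apply (G2) given $(S,G)$, then average and use the inequalities of Cauchy–Schwarz and Jensen. This gives
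$$\mathrm E\exp\big(\eta(\imath_{\Pi^+}-D_{\Pi^+}(S))\big)\le\mathrm Ee^{\pi^2\eta^2|\Pi^+N|^2/2}\le(1-\pi^2\eta^2)^{-m/2}.$$

The ratio $\mathcal Z(\mathcal A)/\mathcal Z(\mathbb R^n)$ is the posterior probability of $\mathcal A$, so $1_{\mathcal A}(S)\,\mathcal Z(\mathbb R^n)/\mathcal Z(\mathcal A)$ has mean at most one. With the definition of $\mathcal A$ and Hölder's inequality,
$$\mathrm E\Big[1_{\mathcal A}(S)\big(e^{\varphi(S)}\mathcal Z(\mathcal A)\big)^{-1/K}\Big]\le e^{C\eta M/K}.$$

Let $\mathcal C$ be a set depending on $(S,G)$. The conditional probability that $S'\in\mathcal C$ is at most $(\mathcal Z(\mathcal C)/\mathcal Z(\mathcal A))^\theta$ for every $\theta\in(0,1]$. Another use of Hölder's inequality gives, for any number $R$,
$$\ln\big(1_{\mathcal G}\mathcal Z(\mathcal C)\big)+\varphi(S)\trianglelefteq-R\quad\Longrightarrow\quad\Pr(\mathcal G,\,S\in\mathcal A,\,S'\in\mathcal C)\le e^{-(R-C\eta M)/K}. \tag{18}$$

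*Step 3: short contracted differences.* Let $\mathcal C_0$ be the set of $x$ for which $w$ is contracted and $w^TQw\le M/50$. Put
$$\mathcal Z_0=\int_{w^TQw\le M/50}\Lambda_{\Pi_0}\,d\mu.$$
Averaging over the remaining noise and then over $G$, Lemma 3 gives
$$\mathrm E[\mathcal Z(\mathcal C_0)\,|\,S,\Pi_0N]\le e^{-M/50}\mathcal Z_0.$$

Realize $Y_{\Pi_0+Q}$ with the noise $\Pi_0N$ on the range of $\Pi_0$ and fresh noise elsewhere. Restrict the integral defining $e^{-\imath(S;Y_{\Pi_0+Q})}$ to $\{w^TQw\le M/50\}$ and apply Jensen's inequality. This shows that
$$\mathrm E\big[e^{-\eta\,\imath(S;Y_{\Pi_0+Q})}\,\big|\,S,\Pi_0N\big]\ge\big(\mathcal Z_0\,e^{-M/100}\big)^\eta.$$
By (6), (13) and $\Pi_0+Q\succeq P$, we conclude that
$$\ln\mathcal Z(\mathcal C_0)+\varphi(S)\ \trianglelefteq\ -M/100+C\eta M. \tag{19}$$

*Step 4: long contracted differences.* These are suppressed by the rows that were set aside. For $y\ge1/50$, let $\mathcal C_y$ be the set of $x$ for which $w$ is contracted and $w^TQw\ge yM$. Let $\nu$ be the posterior of the signal given $\Pi X$. Then
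$$\mathcal Z(\mathcal C_y)=e^{-\imath_\Pi}J_y,\qquad J_y=\int_{\mathcal C_y}\Lambda_{\Pi^+-\Pi}\,d\nu.$$
Neither $\nu$ nor $\mathcal C_y$ depends on $A$.

For contracted $w$ we have
$$|Q^{1/2}\Pi w|\le\sqrt{1-\gamma}\,|\Pi_1w|\le\sqrt{1-\gamma}\,|Q^{1/2}w|.$$
Hence $w'=(I-\Pi)w$ satisfies $|\Gamma^{1/2}w'|\ge|Q^{1/2}w'|\ge\frac\gamma2|Q^{1/2}w|$. For $x\in\mathcal C_y$, on the event $\mathcal G$, it follows that
$$|(\Pi^+-\Pi)w|^2\ge\frac{|Aw'|^2}{\|A\|^2}\ge\frac{\gamma^3y}{36}\,\chi^2_{k'}, \tag{20}$$
where $\chi^2_{k'}=|Aw'|^2/|\Gamma^{1/2}w'|^2$ is chi-squared under the law of $A$.

Given $(G,S,\Pi N)$, the vector $z=(\Pi^+-\Pi)N$ is standard Gaussian in an almost surely constant dimension $d'\le k'$. For $0<\kappa<1$,
$$\mathrm E_z\,e^{\kappa|z|^2/2}=(1-\kappa)^{-d'/2},$$
$$\mathrm E_z\big[\Lambda_{\Pi^+-\Pi}\,e^{-\kappa|z|^2/2}\big]\le(1+\kappa)^{-d'/2}e^{-\kappa|(\Pi^+-\Pi)w|^2/4}.$$
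Take $\kappa=\gamma^3/14400$. The Cauchy–Schwarz inequality and (20) give
$$\big(\mathrm E[1_{\mathcal G}J_y^{1/2}]\big)^2\le\big[(1-\kappa^2)(1+200\kappa^2y)\big]^{-k'/2}\le(1+100\kappa^2y)^{-\gamma M/2}.$$
With Lemma 2, uniformly in $y$,
$$\ln\big(1_{\mathcal G}\mathcal Z(\mathcal C_y)\big)+\varphi(S)\ \trianglelefteq\ -\frac{\gamma M}2\ln(1+100\kappa^2y)+\sqrt\eta\,M. \tag{21}$$

*Step 5: conclusion.* Fix $\eta$ so small that the earlier requirements hold, $C\eta\le\sqrt\eta$, and
$$2\sqrt\eta\le\min\Big\{\frac1{200},\ \frac\gamma4\ln(1+2\kappa^2)\Big\}.$$
By (18), (19) and (21),
$$\Pr(\mathcal G,\,S\in\mathcal A,\,S'\in\mathcal C_0)\le e^{-M/(200K)},$$
$$\Pr(\mathcal G,\,S\in\mathcal A,\,S'\in\mathcal C_y)\le(1+100\kappa^2y)^{-\gamma M/(4K)}\qquad(y\ge1/50).$$
Integrating these tails gives
$$\mathrm E\big[w^TQw;\ \mathcal G,\ S\in\mathcal A,\ w\text{ contracted}\big]\le e^{-c'M}$$
for large $M$, where $w=S'-S$ and $c'>0$ depends only on $\gamma$. By Markov's inequality, the last term of (17) is at most $e^{-c'M/2}$, except with probability $e^{-c'M/2}+e^{-M/2}$. This proves (4) in cases (a) and (b), and hence both theorems. ∎

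## References

[1] B. C. Geiger and G. Kubin, "Signal enhancement as minimization of relevant information loss," arXiv:1205.6935, 2012.

[2] M. Plumbley, "Information theory and unsupervised neural networks," Tech. Rep., Cambridge University Engineering Department, 1991.

[3] R. Linsker, "Self-organization in a perceptual network," *IEEE Computer*, vol. 21, no. 3, 1988.

[4] L. Giraldi, O. P. Le Maître, I. Hoteit, and O. M. Knio, "Optimal projection of observations in a Bayesian setting," arXiv:1709.06606, 2017.

[5] W. R. Carson, M. Chen, M. R. D. Rodrigues, R. Calderbank, and L. Carin, "Communications-inspired projection design with application to compressive sensing," arXiv:1206.1973, 2012.

[6] H. S. Chang, Y. Weiss, and W. T. Freeman, "Informative sensing," arXiv:0901.4275, 2009.

[7] R. Baptista, Y. Marzouk, and O. Zahm, "Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective," arXiv:2207.08670, 2022.

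[8] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," arXiv:1111.6822, 2011.

[9] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[10] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," arXiv:1701.05823, 2017.

[11] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, "Near-optimal discrete optimization for experimental design: a regret minimization approach," *Math. Program.*, vol. 186, 2021.

[12] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *Proc. IEEE ISIT*, 2018.

[13] P. D. Grünwald and N. A. Mehta, "Fast rates for general unbounded loss functions: from ERM to generalized Bayes," *J. Mach. Learn. Res.*, vol. 21, 2020.

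[14] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Lecture Notes in Math.*, vol. 1206, 1986.

[16] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Lecture Notes in Math.*, vol. 1317, 1988.

[17] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[18] J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probab. Math. Phys.*, vol. 2, 2021.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[20] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
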